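# Necessary and Sufficient Conditions for Asymptotic Normality of Karr's Integrated Sieve Estimator

Claude

*Autonomous unpublished manuscript*

In the multiplicative intensity model, Karr's sieve of mesh $a$ consists of the functions $g$ with $a\le g\le 1/a$ and $|g'|\le g/a$. We determine when the integral of the maximum likelihood estimator over this sieve obeys the functional central limit theorem of the Nelson–Aalen estimator. The true function $\alpha$ is assumed bounded away from zero and infinity. The averaged baseline intensity is assumed to have stochastically bounded variation and a uniform limit bounded away from zero. If the mesh tends to zero, at whatever speed, the theorem holds if and only if the sieve comes within $o(n^{-1/2})$ of $\alpha$ in Kolmogorov distance. If the mesh is fixed and $\alpha$ lies in the sieve, it holds if and only if $\log\alpha$ has no linear piece of slope $\pm1/a$ and spends time $o(x^{1/2})$ within distance $x$ of its bounds. Quadratic contact with a bound is therefore critical. Under further regularity, it adds a deterministic jump to the Gaussian limit.

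*AMS subject classifications.* Primary 62G20, 62M09; secondary 60G55, 62N02.

*Key words and phrases.* Counting process, method of sieves, Marshall's inequality, Kiefer–Wolfowitz theorem, boundary of the parameter space.

## 1. Introduction

In the multiplicative intensity model of Aalen (1978), the integral of the unknown function has a standard estimator, the martingale or Nelson–Aalen estimator. The function itself has no unrestricted maximum likelihood estimator, and Karr (1987) obtained one by Grenander's (1981) method of sieves. Integrating it gives a second estimator of the integral. We ask for exactly which functions, and which meshes, the second estimator has the limit law of the first.

We observe on $[0,1]$ a counting process $N^n$ and a nonnegative process $\lambda^n$, predictable for a history $\mathscr H=\mathscr H^n$, such that $N^n$ has stochastic intensity $\alpha\lambda^n$. Apart from a constant, the log-likelihood of a candidate $g$ is

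$$\int_0^1\log g\,dN^n-\int_0^1\lambda^n g. \tag{1.1}$$

Integrals with no measure shown are Lebesgue integrals. For $0<a<1$, let $K(a)$ be the set of positive functions whose logarithm is $(1/a)$-Lipschitz. Karr's sieve is

$$I(a)=\{g\in K(a): a\le g\le 1/a\}. \tag{1.2}$$

Let $\hat\alpha$ maximize (1.1) over $I(a)$, and put

$$A_t=\int_0^t\alpha,\qquad \hat A_t=\int_0^t\hat\alpha,\qquad \hat B_t=\int_0^t\frac{1(\lambda^n>0)}{\lambda^n}\,dN^n .$$

With $\|\cdot\|$ the supremum norm, we assume throughout that:

(i) $0<\inf\alpha\le\sup\alpha<\infty$;

(ii) $\|\lambda^n/n-m\|\to0$ in probability, for a deterministic $m$ with $\inf m>0$;

(iii) the total variation of $\lambda^n/n$ is $O_P(1)$.

Then $m$ has bounded variation. In Karr's setting, $(N^n,\lambda^n)$ is a sum of $n$ i.i.d. copies of a pair $(N,\lambda)$. There (ii) and (iii) hold, by the Jordan decomposition and the Glivenko–Cantelli argument, if $\lambda_0$ and the variation of $\lambda$ are integrable and $\inf_tE\lambda_t>0$. Karr does not assume (iii).

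The processes $n^{1/2}(\hat B-A)$ converge in distribution to a Gaussian martingale $Z$ with variance function $\int_0^t\alpha/m$. The property under study is

$$Z_n:=n^{1/2}(\hat A-A)\to_d Z\quad\text{in }C[0,1]. \tag{1.3}$$

Theorem 4.6 of Karr (1987) asserts (1.3) for a fixed mesh and every $\alpha\in I(a)$. Its proof relies on his Theorem 3.13, which asserts $n^{1/2}$-consistency in $L^1$. We shall see that both statements fail for Poisson processes with $\alpha\equiv1/a$.

After preparations in Sections 2 and 3, Section 4 treats meshes $a_n\to0$. Put

$$\Delta(a)=\min_{g\in I(a)}\Big\|\int_0^\cdot(g-\alpha)\Big\|. \tag{1.4}$$

We prove that (1.3) holds if and only if $n^{1/2}\Delta(a_n)\to0$. This is also the condition for any estimator with values in the sieve to satisfy (1.3). The mesh may decrease arbitrarily fast. The reason is a finite-sample inequality: when $\hat\alpha$ does not reach the bounds $a$ and $1/a$, its cumulative fit to $N^n$ is within a factor 2 of the best in the sieve.

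Section 5 treats a fixed mesh and $\alpha\in I(a)$. Call a nondegenerate interval *saturated* if $\log\alpha$ is linear on it with slope $1/a$ or $-1/a$. Put

$$d_t=\log(1/a)-|\log\alpha_t|,\qquad G(x)=\operatorname{Leb}\{t:d_t\le x\}. \tag{1.5}$$

We prove that (1.3) holds if and only if there is no saturated interval and

$$G(x)=o(x^{1/2}),\qquad x\downarrow0. \tag{1.6}$$

We also find the limit law when (1.6) holds and saturated intervals are present. Section 6 computes the bias caused by the bounds, for continuously differentiable $\alpha$ without saturated intervals. Section 7 gives examples.

Earlier results for smoothness classes give sufficient conditions. Shen (1997) treats functionals of general sieve estimators under rate and approximation hypotheses. Nickl (2007) and Gach and Pötscher (2011) treat density estimation over a Sobolev ball when the truth is an interior point. We know of no earlier necessary and sufficient condition for maximum likelihood over a smoothness sieve, and of no analogue of (1.6). For kernel estimators, which are linear, a bias condition like the one on (1.4) appears in van der Vaart (1994).

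Several of our ideas come from estimation under shape constraints. Theorem 3.5 is an analogue of Marshall's (1970) inequality for the Grenander estimator; see Dümbgen, Rufibach and Wellner (2007) and Kim, Guntuboyina and Samworth (2018) for convex and log-concave versions. Comparing $\hat A$ with $\hat B$ follows Kiefer and Wolfowitz (1976). The concave majorants in Theorem 5.1(a) parallel those of Beare and Fang (2017). Cumulative residuals like ours are used for total variation penalties by Mammen and van de Geer (1997).

## 2. Martingale results

Let $M=N^n-\int_0^\cdot\alpha\lambda^n$. For an interval $J$, write $|J|$ for its length and $M(J)$ for its mass under $dM$. For an interval $Q$, put
$$\omega(Q)=\sup\{|M(J)|:J\subset Q\cap[0,1]\text{ an interval}\}.$$
The letters $c,C$ denote positive constants that do not depend on $n$, which is taken large.

Choose $\eta_n\to0$ so that $P\{\|\lambda^n/n-m\|>\eta_n\}\to0$. On the predictable set where $|\lambda^n/n-m|>\eta_n$, replace $\lambda^n$ by $nm$, and replace the points of $N^n$ by those of an independent Poisson process with intensity $n\alpha m$. With probability tending to one nothing changes. We may therefore assume that, surely,

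$$\|\lambda^n/n-m\|\le\eta_n,\qquad cn\le\lambda^n\le Cn. \tag{2.1}$$

Under (2.1) the following facts are standard.

**THEOREM 2.2.** (a) [Rebolledo (1980).] *We have $n^{1/2}(\hat B-A)\to_dZ$ and $n^{-1/2}M\to_dM^\infty$, where $M^\infty$ is a continuous Gaussian martingale with variance function $V_t=\int_0^t\alpha m$. In particular, $\omega([0,1])=O_P(n^{1/2})$, and $\sup_{|Q|\le\delta_n}\omega(Q)=o_P(n^{1/2})$ whenever $\delta_n=o_P(1)$.*

(b) [Doob's inequality; van de Geer (1995), Lemma 2.1.] *For a deterministic interval $Q$ with left end $s$, we have $E[\omega(Q)^2|\mathscr H_s]\le Cn|Q|$ and*

$$P\{\omega(Q)\ge y\mid\mathscr H_s\}\le2\exp\{-cy^2/(n|Q|+y)\}. \tag{2.3}$$

(c) [Aalen and Hoem (1978).] *For each $s$ there is, on an enlarged space, a unit rate Poisson process $\Pi$ independent of $\mathscr H_s$ such that $N^n_t-N^n_s=\Pi(\int_s^t\alpha\lambda^n)$ for $t\ge s$.*

Let $H$ be the distribution function of a finite signed measure, and let $g$ have total variation $v$. Writing $g-g_0$ as a signed mixture of indicators of intervals gives $\|\int_0^\cdot g\,dH\|\le2(|g_0|+v)\|H\|$. Hence, by (iii),

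$$\Big\|\int_0^\cdot(\lambda^n/n)^{\pm1}\,dH\Big\|\le O_P(1)\,\|H\|, \tag{2.4}$$

where the random factor does not depend on $H$.

## 3. The sieve estimator and its residuals

This section is deterministic. Put $L=1/a$ and $b=\log(1/a)$. Given an interval $Q=[p,q]$ and a finite signed measure $\nu$ on it, the *solution for* $(Q,\nu)$ is the maximizer $\hat\beta$ of

$$\ell(\gamma)=\int_Q\gamma\,d\nu-\int_Q\lambda^ne^\gamma \tag{3.1}$$

over $L$-Lipschitz functions $\gamma$ with $|\gamma|\le b$. It exists by the Arzelà–Ascoli theorem and is unique by strict concavity.

**PROPOSITION 3.2.** *A feasible $\hat\beta$ is the solution if and only if there are finite nonnegative measures $\mu^\pm$, carried by $\{\hat\beta=\pm b\}$, with the following property. For $\mu=\mu^+-\mu^-$, the function*
$$U_t=\int_p^t\lambda^ne^{\hat\beta}-\nu[p,t]+\mu[p,t],\qquad U_{p-}=0,$$
*satisfies*

$$U_q=0,\qquad \hat\beta'=L\operatorname{sgn}U\quad\text{a.e. on }\{U\ne0\}. \tag{3.3}$$

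PROOF. The constraints $\pm\gamma\le b$, regarded as inequalities in $C(Q)$, hold strictly at $\gamma=0$. The Lagrange multiplier theorem [Luenberger (1969), Section 8.3] therefore gives measures $\mu^\pm$, carried as stated, such that the solution maximizes $\ell(\gamma)-\int\gamma\,d\mu$ over all $L$-Lipschitz $\gamma$. Thus $\int(\gamma-\hat\beta)\,dU\ge0$ for all such $\gamma$. Taking $\gamma-\hat\beta$ constant gives $U_q=0$. Integration by parts then gives $\int(\gamma'-\hat\beta')U\le0$, and the choice $\gamma'=L\operatorname{sgn}U$ proves (3.3).

Conversely, (3.3) and concavity give, for every feasible $\gamma$,
$$\ell(\gamma)-\ell(\hat\beta)\le\int(\gamma-\hat\beta)\,d\mu+\int(\gamma'-\hat\beta')U\le0.\qquad\square$$

**LEMMA 3.4.** (a) *Let $\gamma$ be $L$-Lipschitz. If $\gamma\ge-b$ and $J$ is a component of $\{\hat\beta>\gamma\}$, then $\int_J\lambda^ne^{\hat\beta}\le\nu(J)$. If $\gamma\le b$ and $J$ is a component of $\{\hat\beta<\gamma\}$, the reverse inequality holds.*

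(b) *The solutions for $(Q,\nu_1)$ and $(Q,\nu_2)$ satisfy $\int_Q\lambda^n|e^{\hat\beta_1}-e^{\hat\beta_2}|\le|\nu_1-\nu_2|(Q)$.*

PROOF. In the first case of (a), the function equal to $\max(\hat\beta-\eta,\gamma)$ on $J$ and to $\hat\beta$ elsewhere is feasible. The first-order condition gives
$$\int_J\min(\eta,\hat\beta-\gamma)\,(d\nu-\lambda^ne^{\hat\beta}dt)\ge0 .$$
Divide by $\eta$ and let $\eta\downarrow0$. The second case is symmetric.

On a component $J$ of $\{\hat\beta_1>\hat\beta_2\}$, the two cases together give $\int_J\lambda^n(e^{\hat\beta_1}-e^{\hat\beta_2})\le(\nu_1-\nu_2)(J)$. Sum over components and exchange the indices to obtain (b). □

From now on $\hat\beta=\log\hat\alpha$, $\mu^\pm$ and $U$ refer to $([0,1],dN^n)$. If the multipliers are not unique, we fix a measurable selection; all bounds below hold for every choice. Put $\bar\mu=\mu^+[0,1]+\mu^-[0,1]$ and $F^g=\int_0^\cdot\lambda^ng$.

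**THEOREM 3.5.** *For every $g\in K(a)$,*

$$\|F^{\hat\alpha}-F^g\|\le\|N^n-F^g\|+\bar\mu,\qquad \|F^{\hat\alpha}-N^n\|\le2\|N^n-F^g\|+\bar\mu. \tag{3.6}$$

*Here $\bar\mu=0$ if $a<\hat\alpha<1/a$ everywhere.*

PROOF. Put $H=F^{\hat\alpha}-F^g$ and $R=N^n-F^g-\mu[0,\cdot]$, so that $U=H-R$. Suppose that $H$ exceeds $\|R\|$ somewhere. Since $H_0=0$ and $H_1=R_1$, there is an interval $(s,u)$ on which $H>\|R\|$, with $H_s=H_u=\|R\|$.

On this interval $U>0$, so $\hat\beta'=L$ and $\hat\alpha/g$ is nondecreasing. Hence $H'=\lambda^n(\hat\alpha-g)$ can change sign only from negative to positive. It follows that $H\le\max(H_s,H_u)$ on $(s,u)$, a contradiction.

In the same way $H\ge-\|R\|$. This proves the first inequality, and the second follows by the triangle inequality. □

When $\alpha\in I(a)$ we write

$$\beta=\log\alpha,\qquad h=\hat\beta-\beta,\qquad D=F^{\hat\alpha}-F^\alpha,\qquad\text{so that}\quad U=D-M+\mu[0,\cdot]. \tag{3.7}$$

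**LEMMA 3.8.** *Let $\alpha\in I(a)$ and $\pm U_t>0$. Then $t$ lies in an interval $[s,u]$ on which $\hat\beta'=\pm L$, with $\pm U_s\le1$, $\pm U_u\le0$ and $|U_t|\le\omega([s,u])$.*

PROOF. Let $U_t>0$. Put $s=\sup\{r\le t:U_r\le0\}$, or $s=0$ if there is no such $r$, and $u=\inf\{r>t:U_r\le0\}$. Then $u>t$, $U_u\le0$, and $\hat\beta'=L$ on $(s,u)$. Consequently $\mu^+$ does not charge $[s,u)$ and $\mu^-$ does not charge $(s,u]$. One of $U_{s-},U_s$ is nonpositive and $U$ cannot jump upward at $s$, so $U_s\le0$.

The function $h$ is nondecreasing on $[s,u]$. If $h_t\le0$, then $D_t\le D_s$, and $U_t\le U_t-U_s\le-M(s,t]$. If $h_t>0$, then $D_t\le D_u$, and $U_t\le U_t-U_u\le M(t,u]$.

The case $U_t<0$ is symmetric, except that we obtain only $U_s\ge-M\{s\}\ge-1$, so that $M[s,t]$ replaces $M(s,t]$. □

## 4. Asymptotic normality with vanishing mesh

We first show that the bounds in (1.2) are harmless for all small meshes simultaneously.

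**PROPOSITION 4.1.** *Let $4a_0\le\alpha\le1/(4a_0)$. Then, uniformly in $a\le a_0$,*

$$\|\hat A-\hat B\|\le O_P(1)\inf_{g\in K(a)}\Big\|\int_0^\cdot g-\hat B\Big\|+o_P(n^{-1/2}). \tag{4.2}$$

PROOF. We have $d(F^g-N^n)=\lambda^n\,d(\int_0^\cdot g-\hat B)$. By (2.4) and (3.6), it suffices to show that $\bar\mu=o_P(n^{1/2})$ uniformly in $a\le a_0$.

If $\hat\alpha$ reaches $1/a$, some component $J$ of $\{\hat\alpha>1/(2a)\}$ has $|J|\ge a\log2$. Lemma 3.4(a) gives $M(J)\ge\int_J\lambda^n/(4a)\ge cn$. So, with probability tending to one, $\mu^+=0$ for all $a\le a_0$.

On that event, $U_1=0$ and Lemma 3.4(a) with $\gamma\equiv-b$ give
$$\bar\mu=F^{\hat\alpha}_1-N^n_1\le a\int_0^1\lambda^n\le Cna .$$
Moreover, $\bar\mu=0$ unless $\hat\alpha$ reaches $a$. If it does, some component $J$ of $\{\hat\alpha<2a\}$ has $|J|\ge a\log2$ and $M(J)\le-\frac12\int_J\alpha\lambda^n\le-cn|J|$. Thus $\bar\mu\le Cn\xi_n$, where
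$$\xi_n=\sup\{|J|:M(J)\le-cn|J|\}.$$
Theorem 2.2(a) gives first $\xi_n=O_P(n^{-1/2})$, and then $cn\xi_n\le\sup_{|Q|\le\xi_n}\omega(Q)=o_P(n^{1/2})$. □

**THEOREM 4.3.** *Assume* (i)–(iii), *and let $a_n\to0$. The following are equivalent:*

(a) $n^{1/2}\Delta(a_n)\to0$;

(b) $\|\hat A-\hat B\|=o_P(n^{-1/2})$;

(c) *the convergence* (1.3) *holds;*

(d) *the convergence* (1.3) *holds for some sequence of estimators with values in $I(a_n)$.*

*In that case* (b) *and* (c) *also hold for any random mesh $\hat a_n\le a_n$.*

PROOF. Clearly (b) implies (c), and (c) implies (d). For each $\eta>0$ we have $P\{\|Z\|<\eta\}>0$. Under (d), therefore, $n^{1/2}\Delta(a_n)<\eta$ for all large $n$, which is (a).

Assume (a), and let $g_n$ attain $\Delta(a_n)$. For $\varphi\in C^1[0,1]$ put
$$v_n=n^{-1/2}a_n\|\varphi'\|,\qquad \tilde g_n=g_n^{1-v_n}\exp(n^{-1/2}\varphi).$$
Then $\tilde g_n\in K(a_n)$. Since $|\log g_n|\le\log(1/a_n)$, we have $v_n\log g_n=o(n^{-1/2})$ uniformly. As $\int_0^1g_n$ is bounded,
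$$n^{1/2}\int_0^t(\tilde g_n-\alpha)=\int_0^tg_n\varphi+o(1)=\int_0^t\alpha\varphi+o(1)$$
uniformly in $t$. The last step is an integration by parts.

The functions $\int_0^\cdot\alpha\varphi$ are dense in the space $C_0$ of continuous functions vanishing at zero. The functionals
$$\Phi_n(H)=\inf_{g\in K(a_n)}\Big\|n^{1/2}\int_0^\cdot(g-\alpha)-H\Big\|$$
are 1-Lipschitz, so they tend to zero uniformly on compact subsets of $C_0$. By Theorem 2.2(a), $\Phi_n(n^{1/2}(\hat B-A))=o_P(1)$. Now (4.2) gives (b), both for $a_n$ and for any smaller random mesh. □

Condition (a) is easy to evaluate. Below, Hölder continuity of order 0 means boundedness.

**COROLLARY 4.4.** *Assume* (i)–(iii), *let $a_n\to0$, and let $0\le\theta<1$. If $\alpha$ is Hölder continuous of order $\theta$, then* (1.3) *holds provided that*

$$a_n=o\big(n^{-(1-\theta)/(2+2\theta)}\big). \tag{4.5}$$

*This condition is necessary for $\alpha_t=2+\operatorname{sgn}(t-\frac12)|t-\frac12|^\theta$. With $\theta=0$, it is necessary for every $\alpha$ having a jump in $(0,1)$.*

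PROOF. Extend $\alpha$ by constants, and convolve it with a smooth, even probability density supported on $[-\delta,\delta]$. The result $g$ has the same bounds as $\alpha$, and satisfies $|g'|\le C\delta^{\theta-1}$ and $\|\int_0^\cdot(g-\alpha)\|\le C\delta^{1+\theta}$. Taking $\delta^{1-\theta}$ to be a large multiple of $a$ gives $\Delta(a)\le Ca^{(1+\theta)/(1-\theta)}$ for small $a$.

For lower bounds, note that $g_{s+\delta}\le e^{\delta/a}g_s$ for $g\in K(a)$. Hence
$$A_{t+\delta}-A_t-2\Delta(a)\le e^{\delta/a}\big(A_t-A_{t-\delta}+2\Delta(a)\big).$$
For the displayed $\alpha$, take $t=\frac12$ and $\delta^{1-\theta}=a/16$. Then
$$8\Delta(a)\ge\delta^{1+\theta}/2-4\delta^2/a=\delta^{1+\theta}/4 .$$
At an upward jump, taking $\delta$ to be a small multiple of $a$ gives $\Delta(a)\ge ca$. Downward jumps are symmetric. □

Thus the meshes $a_n=n^{-1/4+\eta}$ of Karr's consistency theorem do not guarantee (1.3) for any $\theta\le1/3$. Any mesh $a_n=o(n^{-1/2})$ gives (1.3) with no smoothness at all.

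## 5. Asymptotic normality with fixed mesh

In this section and the next, $a$ is fixed and $\alpha\in I(a)$. This loses nothing, since (1.3) requires $\Delta(a)=0$.

For a function $H$, let $\mathscr TH$ equal $H$ outside the saturated intervals. On each maximal interval where $\beta'=L$, let $\mathscr TH$ be the least concave majorant of $H$ on that interval, regarded as a function of $V_t$. Where $\beta'=-L$, use the greatest convex minorant.

**THEOREM 5.1.** *Assume* (ii) *and* (iii), *fix $a$, and let $\alpha\in I(a)$.*

(a) *If* (1.6) *holds, then $Z_n\to_d\int_0^\cdot m^{-1}\,d(\mathscr TM^\infty)$ in $C[0,1]$, the integral being a Riemann–Stieltjes integral.*

(b) *The convergence* (1.3) *holds if and only if there is no saturated interval and* (1.6) *holds. In that case $\|\hat A-\hat B\|=o_P(n^{-1/2})$.*

Put $\varepsilon=n^{-1/3}$ and $d^\pm=b\mp\beta$, so that $d=\min(d^+,d^-)$. The exponent in (1.6) has a simple explanation. The estimator fluctuates by about $\varepsilon$, so the bounds displace it by about $\varepsilon$ during a time $G(\varepsilon)$. The product must be small compared with $n^{-1/2}=\varepsilon^{3/2}$.

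The proof needs three lemmas. Their constants depend only on $a$ and the constants $c,C$ in (2.1).

**LEMMA 5.2.** *For all $t$ and all $x>0$, $P\{|h_t|\ge x\}\le C\exp(-cnx^3)$. Consequently $\|h\|=o_P(1)$.*

PROOF. We may assume $\varepsilon\le x\le2b$. Suppose that $h_t\ge x$, and let $J$ be the component of $\{h>x/2\}$ containing $t$. Since $h$ is $2L$-Lipschitz, $|J|\ge\delta:=x/(4L)$. Lemma 3.4(a), with $\gamma=\beta+x/2$, gives $M(J)\ge cnx|J|$. So for some integer $k\ge1$,
$$\omega([t-k\delta,t+k\delta])\ge cnxk\delta .$$
By (2.3), this has probability at most $2\exp(-cknx^3)$. Sum over $k$. The lower tail is symmetric, and the last assertion follows because $h$ is Lipschitz. □

**LEMMA 5.3.** *For every interval $Q\subset[0,1]$ with $|Q|\ge\varepsilon$,*
$$E\mu^\pm(Q)\le Cn^{2/3}\int_Q\exp\{-(d^\pm/\varepsilon)^2\}.$$

PROOF. It suffices to treat $\mu^+$ and a closed $Q$ of length $\varepsilon$. If $\mu^+(Q)>0$, let $s\le u$ be the first and last points of $Q$ at which $\hat\beta=b$. Then $\mu^-(Q)=0$. Also $U_{s-}\ge0\ge U_u$, since otherwise (3.3) would carry $\hat\beta$ above $b$. By (3.7), for any $t\in Q$,
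$$\mu^+(Q)\le M[s,u]-(D_u-D_s)\le\omega(Q)+Cn\varepsilon(|h_t|+2L\varepsilon).$$
The right side has $L^2$ norm at most $Cn^{1/3}$. Moreover, $\mu^+(Q)=0$ unless $h_t\ge d_t^+-L\varepsilon$. The Cauchy–Schwarz inequality and Lemma 5.2 give $E\mu^+(Q)\le Cn^{1/3}\exp\{-(d_t^+/\varepsilon)^2\}$. Average over $t\in Q$. □

For a lower bound we require two separated points of near contact.

**LEMMA 5.4.** *There is $p_0>0$ with the following property for all large $n$. If $Q=[p,q]\subset[0,1]$ has length $256\varepsilon$ and contains points $s,u$ with $u-s\ge11\varepsilon$ and $d_s^+,d_u^+\le L\varepsilon$, then*
$$P\{\mu^+(p,q]\ge n^{1/3}\}\ge p_0 .$$
*The same holds for $d^-$ and $\mu^-$.*

PROOF. By Lemma 3.4(a), there is $c_1>0$ such that every component $J$ of $\{h<-L\varepsilon\}$ satisfies

$$M(J)\le-c_1n^{2/3}|J|. \tag{5.5}$$

Let $E_1$ be the event that $M(J)\ge-c_1n^{2/3}|J|-R_1n^{1/3}$ for all intervals $J$ with right end $p$. Let $E_3$ be the same event for intervals with left end $q$. Apply (2.3) to intervals of length $k\varepsilon$, $k\ge1$, and sum. For a large constant $R_1$, this gives $P(E_1)\ge\frac12$ and $P(E_3|\mathscr H_q)\ge\frac12$.

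Let $E_2$ be the event that $M(J)\ge R_2n^{2/3}|J|-n^{1/3}$ for all intervals $J\subset Q$, where $R_2$ will be chosen below. With $\Pi$ as in Theorem 2.2(c), started at $p$, this event occurs if
$$\sup_{v\le C}\big|n^{-1/3}\{\Pi(n^{2/3}v)-n^{2/3}v\}-CR_2v\big|\le\tfrac12 .$$
By Donsker's theorem and the support theorem for Brownian motion, $P(E_2|\mathscr H_p)$ is bounded below by a positive constant. Successive conditioning gives $P(E_1\cap E_2\cap E_3)\ge p_0>0$. We work on this intersection.

First, $h\ge-3L\varepsilon$ on $Q$. Otherwise some component $J$ of $\{h<-L\varepsilon\}$ would have $|J\cap Q|\ge\varepsilon$, and so
$$M(J)\ge(R_2-1-2R_1)n^{1/3}-c_1n^{2/3}|J|.$$
This contradicts (5.5) once $R_2>1+2R_1$.

It follows that $\hat\beta_s,\hat\beta_u\ge b-4L\varepsilon$. Hence $\hat\beta$ cannot have slope $L$ throughout $[s,s+5\varepsilon]$, or slope $-L$ throughout $[u-5\varepsilon,u]$. By (3.3), these intervals contain points $s'$ and $u'$ with $U_{s'}\le0\le U_{u'}$, and $u'-s'\ge\varepsilon$.

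On $Q$ we have $h\le d^+\le257L\varepsilon$, so $D_{u'}-D_{s'}\le C_2n^{1/3}$, where $C_2$ does not depend on $R_2$. By (3.7),
$$\mu^+(s',u']\ge M(s',u']-(D_{u'}-D_{s'})\ge(R_2-1-C_2)n^{1/3}.$$
Take $R_2=2+2R_1+C_2$. For $\mu^-$, reverse the signs of $h$, $M$, $D$ and $U$. □

PROOF OF THEOREM 5.1. Put

$$r_n=\varepsilon\int_0^1e^{-d_t/\varepsilon}\,dt=\varepsilon\int_0^\infty G(\varepsilon y)e^{-y}\,dy. \tag{5.6}$$

Lemma 5.3 gives $\bar\mu=O_P(nr_n)$. Under (1.6), dominated convergence gives $r_n=o(n^{-1/2})$, and hence $\bar\mu=o_P(n^{1/2})$.

(a) Write $o$ for terms that are $o_P(n^{1/2})$ uniformly in $t$, so that $D=M+U+o$. Convexity and chords refer to the clock $\tau_t=\int_0^t\alpha\lambda^n$, in which $dD/d\tau=e^h-1$. Let $\Sigma^\pm$ be the union of the open subintervals of $(0,1)$ on which $\beta'=\pm L$.

Fix a small $\delta>0$. By compactness, the maximum of $\beta_{t+\delta}-\beta_{t-\delta}$ over $t\in[\delta,1-\delta]\setminus\Sigma^+$ is less than $2L\delta$. Since $\|h\|=o_P(1)$, with probability tending to one every $t\notin\Sigma^+$ with $U_t>0$ lies within $\delta$ of an end of the interval $[s,u]$ of Lemma 3.8.

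On that interval $D$ is convex, and $D\le M+o$ at both ends. So $D_t$ is at most the chord of $M$, plus $o$. Treating $u-s\le\delta^{1/2}$ and $u-s>\delta^{1/2}$ separately, we see that the chord differs from $M_t$ by at most
$$\sup_{|Q|\le\delta^{1/2}}\omega(Q)+C\delta^{1/2}\omega([0,1]).$$
As $\delta$ is arbitrary, Theorem 2.2(a) and symmetry give

$$D\le M+o\ \text{ off }\Sigma^+,\qquad D\ge M-o\ \text{ off }\Sigma^-. \tag{5.7}$$

Let $[p,q]$ be a maximal interval with $\beta'=L$, and let $\tilde M$ be the least concave majorant of $M$ on it. There $D$ is concave and $D\ge M-o$, so $D\ge\tilde M-o$. If $U_t\le0$, then $D_t\le\tilde M_t+o$. If $U_t>0$, then $D$ is convex on $[s,u]\cap[p,q]$ and, by Lemma 3.8 and (5.7), is at most $M+o$ at both ends. So again $D_t\le\tilde M_t+o$. These bounds are uniform over the intervals $[p,q]$, and intervals with $\beta'=-L$ are symmetric.

Changing the clock from $\tau$ to $V$ changes the weights in every chord by $O(\eta_n)$. Thus $D=\mathscr TM+o$. The map $\mathscr T$ is 1-Lipschitz and preserves continuity, so $n^{-1/2}D\to_d\mathscr TM^\infty$ in $C[0,1]$.

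Finally, $Z_n=\int_0^\cdot(n/\lambda^n)\,d(n^{-1/2}D)$. By tightness, $n^{-1/2}D$ is uniformly close to its linear interpolant on a fixed fine grid. Hence (2.1) and (2.4) allow us to replace $n/\lambda^n$ by $1/m$, and the continuous mapping theorem proves (a).

(b) On a saturated interval $\hat\alpha/\alpha$ is monotone in a fixed direction. So there $Z_n$ is always concave, or always convex, as a function of $A_t$. Such paths form a closed set that is null for $Z$, and (1.3) fails.

Suppose now that there is no saturated interval. Then $\max_t|\beta_{t+\delta}-\beta_t|<L\delta$ for each $\delta>0$. By Lemma 5.2, the intervals in Lemma 3.8 have length $o_P(1)$ uniformly, so $\|U\|=o_P(n^{1/2})$. By (2.4),

$$\Big\|\hat A-\hat B+\int_0^\cdot\frac{d\mu}{\lambda^n}\Big\|=o_P(n^{-1/2}). \tag{5.8}$$

Since (1.6) gives $\bar\mu=o_P(n^{1/2})$, sufficiency follows.

For necessity, assume (1.3). Choose a smooth $\varphi$ equal to 1 on $\{\beta\ge b/2\}$ and to 0 on $\{\beta\le-b/2\}$. By (5.8) and Lemma 5.2,
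$$\int\varphi\,dZ_n=n^{1/2}\int\varphi\,d(\hat B-A)-Y_n+o_P(1),\qquad Y_n=n^{1/2}\int\frac{d\mu^+}{\lambda^n}\ge0 .$$
The left side and the first term on the right have the same limit law. Comparing the expectations of their arctangents, and using tightness, gives $Y_n=o_P(1)$. Thus

$$\mu^+[0,1]=o_P(n^{1/2}). \tag{5.9}$$

Put $x_j=256^{-j}$, and divide $[0,1]$ into closed cells of level $j$, each of length $x_j$. Let $q_j$ be the number of these cells that meet $\{d^+\le Lx_j\}$. Call a cell of level $j-1$ *crowded* if it contains two points of $\{d^+\le Lx_j\}$ at distance at least $11x_j$. Let $k_j$ be the number of crowded cells of level $j-1$.

Take $n=x_j^{-3}$, so that $\varepsilon=x_j$. The number of crowded cells $[p,q]$ with $\mu^+(p,q]\ge n^{1/3}$ is at most $k_j$, and by Lemma 5.4 its mean is at least $p_0k_j$. Hence
$$P\{\mu^+[0,1]\ge p_0k_jn^{1/3}/2\}\ge p_0/2 .$$
By (5.9), $k_j=o(n^{1/6})=o(16^j)$.

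A cell counted by $q_j$ lies in a cell counted by $q_{j-1}$, and an uncrowded cell contains at most 13 of them. Therefore
$$q_j\le13q_{j-1}+256k_j .$$
Since $13<16$, we obtain $q_j=o(16^j)$. Thus $\operatorname{Leb}\{d^+\le Lx_j\}\le q_jx_j=o(x_j^{1/2})$. The same argument applies to $d^-$, and monotonicity of $G$ gives (1.6). □

## 6. The bias caused by contact

For smooth $\alpha$, the multiplier in (5.8) obeys a law of large numbers. Let $W$ be a standard Brownian motion. For $T>0$ and $y\ge0$, let $f^{T,y}$ maximize

$$\int_0^Tf\,dW-\frac12\int_0^Tf^2 \tag{6.1}$$

over 1-Lipschitz functions $f\le y$. The first integral is defined pathwise, by parts. Put $\chi_T(y)=-T^{-1}E\int_0^Tf^{T,y}$.

**THEOREM 6.2.** (a) *As $T\to\infty$, $\chi_T$ converges uniformly to a continuous function $\chi$ with $\chi(0)>0$ and $0\le\chi(y)\le Ce^{-y^2}$.*

(b) *Assume* (ii) *and* (iii), *and let $\alpha\in I(a)$ be continuously differentiable with no saturated interval. With $\sigma_t=(an\alpha_tm_t)^{-1/3}$ and $r_n$ as in* (5.6), *we have, uniformly in $t$,*

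$$\hat A_t-\hat B_t=\int_0^t\alpha\sigma\,\big[\chi(d^-/\sigma)-\chi(d^+/\sigma)\big]+o_P(r_n+n^{-1/2}). \tag{6.3}$$

PROOF. A *block* is an interval $Q=[s,u]$ with $u=s+Ta\sigma_s$. Let $\tilde\beta$ be the solution for $(Q,dN^n)$, which uses only the data in the block, and put
$$X_Q=N^n(Q)-\int_Q\lambda^ne^{\tilde\beta}.$$
We compare $\mu$ with $X_Q$, find the conditional mean of $X_Q$, and then sum over blocks.

*Step 1: comparison.* Suppose that $|\beta'|\le L/2$ within distance $\delta$ of a point $t$. If the interval of Lemma 3.8 has length at least $2r$, where $r\le\delta$, then $|h|\ge Lr/4$ at one of the points $t,t\pm r$. By Lemma 5.2, this length therefore exceeds $k\varepsilon$ with probability at most $C\exp(-c_\delta k^3)$. Summing over $k$, with the Cauchy–Schwarz inequality and Theorem 2.2(b), gives $E|U_t|\le C_\delta n^{1/3}$.

By Proposition 3.2, the restriction of $\hat\beta$ to $Q$ is the solution for the data $dN^n$ on $(s,u]$, with additional masses $-U_s$ at $s$ and $U_u$ at $u$. Also
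$$\mu(s,u]=U_u-U_s+N^n(s,u]-\int_Q\lambda^n\hat\alpha .$$
If $|\beta'|\le L/2$ within distance $\delta$ of $Q$, Lemma 3.4(b) now gives

$$E|\mu(s,u]-X_Q|\le2E(|U_s|+|U_u|)\le C_\delta n^{1/3}. \tag{6.4}$$

The constant does not depend on $T$.

*Step 2: one block.* Fix $T$, and write $\sigma=\sigma_s$. Suppose that $y=d_s^+/\sigma$ stays bounded, that $|\beta'|\le\eta$ on $Q$, and that $m$ oscillates by at most $\eta$ on $Q$. We claim that

$$E[(\sigma X_Q)^2|\mathscr H_s]\le C_T,\qquad E[\sigma X_Q|\mathscr H_s]-T\chi_T(y)\to0 \tag{6.5}$$

as $n\to\infty$ and $\eta\to0$, uniformly in the block, in $\alpha$ and in the past.

For $t=s+a\sigma x$, $0\le x\le T$, put
$$W_n(x)=\sigma M(s,t],\qquad f_n(x)=\frac{\tilde\beta_t-\beta_t}{\sigma},\qquad\rho_n(x)=\frac{\alpha_t\lambda^n_t}{n\alpha_sm_s}.$$
Then $\rho_n\to1$ uniformly, and $f_n$ maximizes
$$\int_0^Tf\,dW_n-\int_0^T\rho_n\,\sigma^{-2}(e^{\sigma f}-1-\sigma f).$$
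The constraint is that $f+(\beta-\beta_s)/\sigma$ be 1-Lipschitz with values in $[y-2b/\sigma,y]$. The shift $(\beta-\beta_s)/\sigma$ tends to zero uniformly. Furthermore,
$$\sigma X_Q=W_n(T)-\int_0^T\rho_n\,\sigma^{-1}(e^{\sigma f_n}-1).$$

The function $f_n$ is 2-Lipschitz. Either it has a zero, or Lemma 3.4(a) applies with $\gamma=\beta$ and $J=Q$. In both cases $\|f_n\|\le C_T(1+|W_n(T)|)$. Since $|\sigma f_n|\le2b$, the moment bound in (6.5) follows.

Suppose that $y$ converges and that $W_n$ converges uniformly to a continuous path. Then the objective converges to (6.1), uniformly on bounded sets of 2-Lipschitz functions. By compactness and strict concavity, $f_n\to f^{T,y}$, and so $\sigma X_Q\to W(T)-\int_0^Tf^{T,y}$. The same reasoning shows that $\chi_T$ is continuous.

By Theorem 2.2(c), $W_n\to_dW$ conditionally on any sequence of events of positive probability in $\mathscr H_s$. The continuous mapping theorem and the moment bound give convergence of the means under every such conditioning. This proves (6.5), including its uniformity.

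*Step 3: proof of* (a). Take $a=\frac12$, $\lambda^n\equiv n$, and a constant $\alpha$, depending on $n$, with $d^+=y\varepsilon$. Then $\sigma/\varepsilon\to1$, and $E\mu^-[0,1]\to0$ by Lemma 5.3. Summing (6.4) and (6.5) over consecutive blocks gives
$$\limsup_n\big|an^{-2/3}E\mu^+[0,1]-\chi_T(y)\big|\le C/T,$$
with $C$ independent of $y$ and $T$. The first term does not involve $T$. Hence $\chi_T$ converges, $\|\chi_T-\chi\|\le C/T$, and
$$\chi(y)=\lim_nan^{-2/3}E\mu^+[0,1].$$
Lemma 5.3 gives the upper bound on $\chi$, and Lemma 5.4 gives $\chi(0)>0$.

*Step 4: proof of* (b). We show that

$$\sup_t\Big|\mu^+[0,t]-\int_0^tn\alpha m\sigma\,\chi(d^+/\sigma)\Big|=o_P(nr_n+n^{1/2}). \tag{6.6}$$

Choose $Y$ large, then $T$ large, then $\eta$ small. Divide $[0,1]$ into consecutive blocks, the last of which may be incomplete. Both terms in (6.6) are nondecreasing, and the second grows by $O(n^{1/3})$ on a block. It therefore suffices to consider the ends of blocks.

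Call a block *far* if $d^+>Y\varepsilon$ throughout it, and *close* otherwise. By Lemma 5.3 and part (a), the complete far blocks contribute to each term at most $Ce^{-Y}nr_n$ in expectation.

We set aside the incomplete block, and the close blocks on which $\sup|\beta'|$ or the oscillation of $m$ exceeds $\eta$. Their number is bounded in $n$. Indeed, $m$ has bounded variation. Also, $\beta'$ is continuous and vanishes at interior zeros of $d^+$, so that $d_t^+\ge c_\eta\min(t,1-t)$ on $\{|\beta'|\ge\eta\}$. These blocks contribute $O_P(n^{1/3})$.

On each remaining close block $d^+\le(Y+1)\varepsilon$, so there are at most $C_Yn^{2/3}r_n/T$ of them. With probability tending to one, $\mu^-$ charges none of them. By uniform continuity of $\beta'$, (6.4) applies to them with a fixed $\delta$. By (6.5), the bound $\|\chi_T-\chi\|\le C/T$ and the continuity of $\chi$, each satisfies
$$\Big|E[X_Q|\mathscr H_s]-\int_Qn\alpha m\sigma\,\chi(d^+/\sigma)\Big|\le Cn^{1/3}$$
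for large $n$, with $C$ independent of $T$. These errors and those in (6.4) add up to at most $C_Ynr_n/T$ in expectation.

Finally, the partial sums of $X_Q-E[X_Q|\mathscr H_s]$ form a martingale. By (6.5) and Doob's inequality, their maximum modulus is
$$O_P\big(n^{1/6}(nr_n)^{1/2}\big)=o_P(nr_n+n^{1/2}).$$
This proves (6.6). The corresponding statement for $\mu^-$ follows by symmetry. Now (5.8), (2.4) and (2.1) give (6.3). □

By Theorem 6.2(a), the universal constant $\kappa=\int_{-\infty}^\infty\chi(x^2/2)\,dx$ is finite and positive. We have no closed form for it.

**COROLLARY 6.7.** *Under the hypotheses of Theorem* 6.2(b), *let $\alpha$ be twice continuously differentiable. Suppose that it meets the bounds $a$ and $1/a$ exactly at $t_1,\dots,t_k\in(0,1)$, and that at these points $\alpha''\ne0$ and $m$ is continuous. Then, uniformly on compact sets avoiding the $t_i$,*

$$Z_n(t)=n^{1/2}(\hat B_t-A_t)+\kappa\sum_{t_i<t}\frac{\alpha_{t_i}\operatorname{sgn}\alpha''_{t_i}}{(a\,m_{t_i}|\alpha''_{t_i}|)^{1/2}}+o_P(1). \tag{6.8}$$

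PROOF. Near $t_i$ we have $d_t\sim|\alpha''_{t_i}|(t-t_i)^2/(2\alpha_{t_i})$, so $r_n=O(n^{-1/2})$. In (6.3), substitute $t=t_i+x(\sigma_{t_i}\alpha_{t_i}/|\alpha''_{t_i}|)^{1/2}$ and use dominated convergence. □

## 7. Examples

**Poisson processes.** Here $\lambda^n\equiv n$. If $\alpha\in I(a)$ and $\hat\alpha$ does not reach the bounds, Theorem 3.5 reads
$$\|\hat A-A\|\le\|\hat B-A\|.$$
On every such sample, the sieve estimator is at least as accurate as the martingale estimator.

For a fixed mesh and $\alpha\equiv1/a$, Theorem 6.2 gives
$$n^{1/3}(\hat A_t-A_t)\to-\chi(0)\,t/a\quad\text{in probability}.$$
Since $\|\hat\alpha-\alpha\|_1\ge|\hat A_1-A_1|$, this is the counterexample to Theorems 3.13 and 4.6 of Karr (1987) announced in Section 1.

Next let $\alpha_t=a^{-1}\exp(-c|t-\frac12|^p)$ with $p>1$, where $c>0$ is so small that $\alpha>a$ and $|\beta'|<L$. Then $G(x)\asymp x^{1/p}$, and there are three regimes:

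- For $p<2$, (1.3) holds.
- For $p=2$, the limit acquires the jump $-\kappa a^{-1}(2c)^{-1/2}$ at $t=\frac12$.
- For $p>2$, the error $\hat A_1-A_1$ has exact order $n^{-(p+1)/(3p)}$.

The failure for $p\ge2$ is due to maximum likelihood itself. For smooth $\varphi$ vanishing near $\frac12$, the function $\alpha\exp(n^{-1/2}\varphi)$ lies in $I(a)$ for large $n$. By the density argument in the proof of Theorem 4.3, a minimizer of $\|\int_0^\cdot g-\hat B\|$ over $I(a)$ satisfies (1.3) for every $p>1$.

In the other direction, (1.3) can hold when the slope constraint is active almost everywhere. Let $|\beta|<b$ and $|\beta'|=L$ a.e., with each sign occurring on a set of positive measure in every interval. There is no saturated interval and $G$ vanishes near zero, so Theorem 5.1(b) applies.

**Survival analysis.** Let i.i.d. lifetimes $X_i$ have hazard function $\alpha$ satisfying (i), with independent i.i.d. censoring times $C_i$. Then $\lambda^n_t=\sum_i1(X_i\wedge C_i\ge t)$ is monotone, and (ii) and (iii) hold if $P\{X_1\wedge C_1\ge1\}>0$.

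If the hazard has a jump in $(0,1)$ and $a_n\to0$, Corollary 4.4 shows that (1.3) holds exactly when $n^{1/2}a_n\to0$.

For a fixed mesh, suppose that the hazard satisfies the hypotheses of Corollary 6.7, with a single peak of height $1/a$ as its only contact. Then at every later time the limit law of the survival estimate $\exp(-\hat A_t)$, on the scale $n^{-1/2}$, is shifted upward. Normal confidence intervals centered at this estimate, with the usual variance, have asymptotic coverage below their nominal level.

## References

AALEN, O. O. (1978). Nonparametric inference for a family of counting processes. *Ann. Statist.* **6** 701–726.

AALEN, O. O. and HOEM, J. M. (1978). Random time changes for multivariate counting processes. *Scand. Actuar. J.* 81–101.

BEARE, B. K. and FANG, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. *Electron. J. Stat.* **11** 3841–3870.

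DÜMBGEN, L., RUFIBACH, K. and WELLNER, J. A. (2007). Marshall's lemma for convex density estimation. *IMS Lecture Notes Monogr. Ser.* **55** 101–107.

GACH, F. and PÖTSCHER, B. M. (2011). Nonparametric maximum likelihood density estimation and simulation-based minimum distance estimators. *Math. Methods Statist.* **20** 288–326.

GRENANDER, U. (1981). *Abstract Inference.* Wiley, New York.

KARR, A. F. (1987). Maximum likelihood estimation in the multiplicative intensity model via sieves. *Ann. Statist.* **15** 473–490.

KIEFER, J. and WOLFOWITZ, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. verw. Gebiete* **34** 73–85.

KIM, A. K. H., GUNTUBOYINA, A. and SAMWORTH, R. J. (2018). Adaptation in log-concave density estimation. *Ann. Statist.* **46** 2279–2306.

LUENBERGER, D. G. (1969). *Optimization by Vector Space Methods.* Wiley, New York.

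MAMMEN, E. and VAN DE GEER, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

MARSHALL, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 174–176. Cambridge Univ. Press.

NICKL, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* **138** 411–449.

REBOLLEDO, R. (1980). Central limit theorems for local martingales. *Z. Wahrsch. verw. Gebiete* **51** 269–286.

SHEN, X. (1997). On methods of sieves and penalization. *Ann. Statist.* **25** 2555–2591.

VAN DE GEER, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23** 1779–1801.

VAN DER VAART, A. W. (1994). Weak convergence of smoothed empirical processes. *Scand. J. Statist.* **21** 501–504.
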